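\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fH}{\mathfrak{H}}

\begin{document}

\title[How much of the jump term does FBSJNN learn?]{How Much of the Jump Term Does a Forward-Backward Stochastic Jump Neural Network Learn?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Forward-Backward Stochastic Jump Neural Network (FBSJNN) of Ye and Wang treats a Partial Integro-Differential Equation (PIDE) with a single network, and replaces the non-local integral by its first-order Taylor expansion. We ask how much of the effect of the jumps survives training. For semi-linear equations with constant jump-diffusion coefficients, we prove that the trained networks approach the minimizers of an explicit variational problem as the time step vanishes. Without a driver, the limit solves the PIDE only when the terminal condition is affine. The non-local operator cancels from the limiting residual, and yet the network recovers part of the jump premium, which is the change in the initial value caused by the jumps. For small jumps the recovered fraction tends to $2-\sqrt3$, independently of the dimension, the jump law and the terminal condition. For short horizons it tends to $0$. For independent jumps in many coordinates it tends to $1$, with no smallness assumption on the jumps.
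\end{abstract}

\maketitle

\section{Introduction}

This paper studies the function that a deep learning method for PIDEs produces when its training succeeds. Probabilistic solvers such as the Deep BSDE Method \cite{EHJ} and the Deep Backward Schemes \cite{HPW} have been extended to equations with jumps, together with error estimates (see, e.g., \cite{Castro,GOP,FG}). The non-local integral is their costly part, since it calls for a quadrature or for another network. Building on the one-step loss of Raissi \cite{Raissi}, Ye and Wang \cite{YW} proposed the FBSJNN method, which needs neither. It evaluates the network at the jumps that occur along a path, and it linearizes their compensator.

Squared one-step residuals are known to be biased. The phenomenon is classical for the residual algorithms of reinforcement learning \cite{Baird}, and Jia and Zhou \cite{JZ} showed that in continuous time such an algorithm minimizes a quadratic variation. A similar bias comes from sampling an integral inside a square (see, e.g., \cite{Saleh,DGC}). The work closest to ours is that of Park and Tu \cite{PT}. For diffusions and a fixed smooth trial function, they proved that Raissi's rescaled loss converges to the squared PDE residual plus a Hessian penalty. That result involves no jumps, and it does not give the limit of the minimizers over networks of unrestricted size. For FBSJNN itself, consistency is asserted in \cite{YW}, while the experiments in \cite{DGC} show sizeable errors.

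We ask a quantitative question. Let $u$ solve the PIDE, let $u^0$ solve the same equation with the jump integral deleted, and call $u(0,x_0)-u^0(0,x_0)$ the \emph{jump premium}. \emph{What fraction of the jump premium does the trained network recover?} Consistency would give the answer $1$. On the other hand, the jump integral of the PIDE is exactly the Taylor remainder that the method discards, which suggests the answer $0$.

To decide, we first identify the limit of the trained networks, with no bound on their weights or derivatives (Theorem \ref{thm:limit}). For equations without a driver, we show that the limit equals $u$ only for affine terminal data (Theorem \ref{thm:affine}). We then find three different answers.
\begin{itemize}
\item For small jumps, the network recovers the fraction $2-\sqrt3\approx 26.8\%$ of the leading term of the premium. For rare jumps of any size and polynomial data, it recovers a universal fraction $\theta_k$ of the contribution of the $k$-th jump moment (Theorem \ref{thm:weak}).
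\item For short horizons, it recovers none of the leading term (Theorem \ref{thm:short}).
\item For independent jumps in $d$ coordinates, it recovers all of the premium up to $O(d^{-\gamma})$, for every $\gamma<1/4$ (Theorem \ref{thm:high}). The gradient of the limit can still have a relative error of $100\%$.
\end{itemize}

Section \ref{sec:scheme} recalls the scheme and introduces the limiting problem. Section \ref{sec:analysis} proves the convergence of the trained networks and settles when they are consistent. The three regimes are treated in Section \ref{sec:regimes}.

\section{The scheme and its limiting problem}\label{sec:scheme}

In this section we fix the equation, write down the loss of \cite{YW}, and define the functional that describes its limit. The standing assumptions are listed in Section \ref{sec:prelim}.

\subsection{PIDEs}
Let $\lambda$ be a finite measure on $E=\R^d\setminus\{0\}$, and put
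\[
D_e\varphi(x)=\varphi(x+e)-\varphi(x),\qquad
K\varphi=\int_E(D_e\varphi-e\cdot\nabla\varphi)\,\lambda(de),\qquad
m=\int_Ee\,\lambda(de).
\]
For a vector $b$ and an invertible matrix $\sigma$, we consider
\begin{equation}\label{eq:pide}
\partial_tu+\tfrac12\mathrm{Tr}(\sigma\sigma^\top\nabla^2u)+b\cdot\nabla u+Ku+f(t,x,u,\sigma^\top\nabla u)=0,\qquad u(T,\cdot)=g,
\end{equation}
with sample paths starting at $x_0$. The change of variables
\begin{equation}\label{eq:scale}
(t,x)\mapsto\big(t/T,\ (\sqrt T\sigma)^{-1}(x-x_0-bt)\big)
\end{equation}
maps networks to networks and leaves the loss of \cite{YW} unchanged. It replaces $\lambda$ by $T$ times its image under $(\sqrt T\sigma)^{-1}$. We therefore take $T=1$, $\sigma=\mathrm{Id}$ and $b=x_0=0$. With
\[
\cH=\partial_t+\tfrac12\Delta,\qquad F[w](t,x)=f(t,x,w,\nabla w),
\]
the equation reads $\cH u+Ku+F[u]=0$.

\subsection{The FBSJNN loss}
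Let $W$ be a Brownian motion, and let $\mu$ be an independent Poisson measure of intensity $dt\,\lambda(de)$, with compensated measure $\tilde\mu$. The forward process is $X_t=W_t+\int_0^t\int_Ee\,\tilde\mu(ds,de)$, and its Euler scheme is exact. Its semigroup $P_s$ has generator $\frac12\Delta+K$. For functions of $x$ and of $(t,x)$ we write
\[
\|\varphi\|_t^2=\E|\varphi(X_t)|^2,\qquad \|w\|_t=\|w(t,\cdot)\|_t,\qquad \|w\|^2=\int_0^1\|w\|_t^2\,dt .
\]

Let $h=1/N$ and $t_n=nh$. For a trial function $\psi$, set $\psi_n=\psi(t_n,\cdot)$ and $f_n=F[\psi](t_n,\cdot)$. The one-step residual of \cite{YW} is
\begin{equation}\label{eq:res}
\begin{aligned}
R_n={}&\psi_{n+1}(X_{t_{n+1}})-\psi_n+hf_n-\nabla\psi_n\cdot(W_{t_{n+1}}-W_{t_n})\\
&-\int_ED_e\psi_n\;\mu((t_n,t_{n+1}],de)+h\,m\cdot\nabla\psi_n ,
\end{aligned}
\end{equation}
where functions with index $n$ are evaluated at $X_{t_n}$. The last term is the linearized compensator. Multiplied by $N(N+1)$, the FBSJNN loss is
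\[
\cE_N(\psi)=Q_N(\psi)+\frac1h\|\psi_N-g\|_1^2,\qquad Q_N(\psi)=\frac1h\sum_{n=0}^{N-1}\E R_n^2 .
\]
Let $\cN$ be the set of $\tanh$ networks on $\R^{1+d}$ with one hidden layer of any width. We call $\psi^N\in\cN$ a \emph{trained sequence} if $\cE_N(\psi^N)-\inf_{\cN}\cE_N\to0$ as $N\to\infty$. This removes the sampling, approximation and optimization errors, and leaves only the error due to the loss.

\subsection{The limiting functional}
Let $\fH=\R^d\oplus L^2(\lambda)$, and collect the gradient and the jump differences in
\[
D\varphi(x)=\big(\nabla\varphi(x),\ e\mapsto D_e\varphi(x)\big)\in\fH .
\]
Then $K\varphi=\langle\kappa,D\varphi\rangle$ with $\kappa=(-m,1)$ and $|\kappa|^2=|m|^2+\lambda(E)$. The operators $D$, $K$ and $P_s$ commute. The iterate $D^k\varphi(x)$ is a symmetric element of $\fH^{\otimes k}$, and in particular
\[
|D^2\varphi|^2=|\nabla^2\varphi|^2+2\int_E|D_e\nabla\varphi|^2\lambda(de)+\int_E\int_E|D_eD_{e'}\varphi|^2\lambda(de)\lambda(de').
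\]
We define
\begin{equation}\label{eq:J}
J(w)=\|\cH w+F[w]\|^2+\tfrac12\|D^2w\|^2,\qquad [w]^2=\|\cH w\|^2+\tfrac12\|D^2w\|^2,
\end{equation}
and denote by $B$ the symmetric bilinear form with $B(w,w)=[w]^2$.

Let $\cS$ consist of the smooth functions whose derivatives of every order have polynomial growth. Let $\cC$ consist of the continuous functions on $[0,1]\times\R^d$ that have this property on each closed strip of some finite partition of $[0,1]$. Put $\cC_0=\{w\in\cC:w(1,\cdot)=0\}$, and let $V$ be the completion of $\cC_0$ under $[\,\cdot\,]$. For a function $\chi$ of $x$, write $\bar\chi(t,\cdot)=P_{1-t}\chi$. The limiting problem is to minimize $J$ on $\bar g+V$.

\begin{remark}
The operator $K$ is absent from the residual in \eqref{eq:J}. The jumps enter only through the law of $X_t$ and through the penalty. For $\lambda=0$, $J$ is the functional of \cite{PT}.
\end{remark}

\section{Consistency Analysis}\label{sec:analysis}

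In this section we identify the limit of the trained networks and compare it with the solution of the PIDE.

\subsection{Preliminaries}\label{sec:prelim}
The letter $C$ denotes a constant that may change from line to line. We assume throughout:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The measure $\lambda$ is finite and has finite moments of all orders.
\item\label{A2} The driver $f(t,x,y,z)$ is uniformly Lipschitz in $(x,y,z)$ and uniformly $\frac12$-H\"older in $t$.
\item\label{A3} The function $g$ is locally Lipschitz, and $\nabla g$ has polynomial growth.
\end{enumerate}

The first lemma combines Stroock's formula for $W$ with the formula of Last and Penrose for $\mu$.

\begin{lemma}[Chaos expansion, \cite{Stroock,LP}]\label{lem:chaos}
Let $\varphi$ be a Borel function of polynomial growth, and let $s>0$. Then
\[
\varphi(x+X_s)=\sum_{k\ge0}\frac1{k!}I_k\big(D^kP_s\varphi(x)\big)\quad\text{in }L^2 .
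\]
Here $I_k(a)$ is the $k$-fold integral over $[0,s]^k$, with respect to $(W,\tilde\mu)$, of the time-independent symmetric kernel $a\in\fH^{\otimes k}$. Integrals of different orders are orthogonal, and $\E I_k(a)^2=k!s^k|a|^2$.
\end{lemma}

By the Markov property, for scalar functions and hence for vector-valued ones,
\begin{equation}\label{eq:fock}
\|\varphi\|_{t+s}^2=\sum_{k\ge0}\frac{s^k}{k!}\|D^kP_s\varphi\|_t^2 .
\end{equation}
Keeping one term, or comparing the series for $\varphi$ and $D\varphi$, gives the familiar smoothing and Poincar\'e inequalities
\begin{equation}\label{eq:smooth}
\|D^kP_s\varphi\|_t^2\le\frac{k!}{s^k}\|\varphi\|_{t+s}^2,\qquad
\E|\varphi(X_{t+s})-P_s\varphi(X_t)|^2\le s\|D\varphi\|_{t+s}^2 .
\end{equation}
If $\chi$ satisfies \ref{A3}, then $\cH\bar\chi=-K\bar\chi$, and \eqref{eq:fock} gives $\frac{d}{dt}\|D\bar\chi\|_t^2=\|D^2\bar\chi\|_t^2$. Therefore
\begin{equation}\label{eq:ext}
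[\bar\chi]^2\le(|\kappa|^2+\tfrac12)\|D\chi\|_1^2 .
\end{equation}

\begin{lemma}[Universal approximation, {\cite[Theorem 4]{Hornik}}]\label{lem:uat}
Fix a finite measure on $\R^{1+d}$. Every $C^1$ function that is square integrable together with its first derivatives is a limit of elements of $\cN$, in the sense that the functions and their first derivatives converge in $L^2$ of that measure.
\end{lemma}

\begin{lemma}[Stability]\label{lem:stab}
If $w_1,w_2\in\bar g+V$ and $w=w_1-w_2$, then
\[
\sup_t\|w\|_t+\|Dw\|+\|\cH w\|\le C\,\|\cH w+F[w_1]-F[w_2]\| ,
\]
where $C$ depends only on upper bounds for $|\kappa|$ and for the Lipschitz constant of $f$.
\end{lemma}

\begin{proof}
For $w\in\cC_0$, It\^o's formula gives
\[
\|w\|_t^2+\int_t^1\|Dw\|_s^2\,ds=-2\int_t^1\E\big[w(\cH w+Kw)\big](s,X_s)\,ds .
\]
Since $|Kw|+|F[w_1]-F[w_2]|\le C(|w|+|Dw|)$, the estimate follows from Young's inequality and Gronwall's lemma. The case $f=0$ shows that all its terms are continuous for $[\,\cdot\,]$, so it extends to $V$.
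\end{proof}

The density of $X_t$ is locally bounded below on $(0,1]\times\R^d$, as one sees from the paths without jumps. Hence $V$ is a Hilbert space of functions, on which $\cH$, $D$ and $D^2$ act in the sense of distributions. Each $w\in V$ has a trace of finite norm $\|w\|_t$ at every time. In particular $w(0,0)$ is defined.

\subsection{Convergence of the trained networks}

\begin{theorem}[Limit of the FBSJNN]\label{thm:limit}
The functional $J$ attains its infimum $J_*$ on $\bar g+V$, and $\inf_\cN\cE_N\to J_*$. Every subsequence of a trained sequence $\psi^N$ has a further subsequence along which
\[
\max_{0\le n\le N}\E\big|\psi^N(t_n,X_{t_n})-v(t_n,X_{t_n})\big|^2\to0
\]
for some minimizer $v$. If $f=0$, the whole sequence converges, and $v$ is the unique element of $\bar g+V$ with
\begin{equation}\label{eq:EL}
B(v,w)=0\quad\text{for all }w\in V .
\end{equation}
\end{theorem}

\begin{proof}
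The proof follows the pattern of $\Gamma$-convergence and has four steps. We first decompose the loss and bound its infimum from above. We then derive a priori bounds for a trained sequence, turn it into a minimizing sequence of $J$, and prove that minimizing sequences are compact.

{\bf Step 1:} Put $\pi_n=P_h\psi_{n+1}$ and $r_n=(\pi_n-\psi_n)/h$. With $I_1$ taken over $(t_n,t_{n+1}]$, \eqref{eq:res} becomes
\[
R_n=\psi_{n+1}(X_{t_{n+1}})-\psi_n-I_1(D\psi_n)-hK\psi_n+hf_n .
\]
Lemma \ref{lem:chaos}, applied conditionally on $X_{t_n}$, yields the identity
\begin{equation}\label{eq:onestep}
\frac1h\E R_n^2=h\|r_n-K\psi_n+f_n\|_{t_n}^2+h^2\|Dr_n\|_{t_n}^2+\sum_{k\ge2}\frac{h^{k-1}}{k!}\|D^k\pi_n\|_{t_n}^2 .
\end{equation}
The last sum is at least $\frac h2\|D^2\pi_n\|_{t_n}^2$. By \eqref{eq:fock}, it is at most each of
\begin{equation}\label{eq:two}
\tfrac h2\|D^2\psi_{n+1}\|_{t_{n+1}}^2\qquad\text{and}\qquad
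\tfrac12\big(\|D\psi_{n+1}\|_{t_{n+1}}^2-\|D\pi_n\|_{t_n}^2\big).
\end{equation}

For $\psi\in\cC$ we have $r_n=h^{-1}\int_{t_n}^{t_{n+1}}P_{t-t_n}(\cH+K)\psi\,dt$. Thus \eqref{eq:onestep} and the first bound in \eqref{eq:two} give $Q_N(\psi)\to J(\psi)$, by convergence of Riemann sums.

For $\psi=\bar\chi$ we have $r_n=0$, and the second bound in \eqref{eq:two} telescopes. So $Q_N(\bar\chi)\le(|\kappa|^2+\frac12)\|D\chi\|_1^2$ when $f=0$. For general $f$ and $\psi$, the triangle inequality then gives
\[
|Q_N(\psi+\bar\chi)^{1/2}-Q_N(\psi)^{1/2}|\le C(\|\chi\|_1+\|D\chi\|_1).
\]
The same holds for $J$, by \eqref{eq:ext}. Approximating $g$ by its mollifications, which lie in $\cS$, we obtain $Q_N(\bar g+w)\to J(\bar g+w)$ for all $w\in\cC_0$.

For fixed $N$, take the sum of the laws of $(t_n,X_{t_n})$ and of the images of $\mathbb P\otimes\lambda$ under $(t_n,X_{t_n}+e)$. The loss $\cE_N$ is continuous for the convergence in Lemma \ref{lem:uat} with this measure, and it depends only on $\psi_0,\dots,\psi_N$. After mollifying $\psi_N=g$ and interpolating smoothly in time, that lemma gives $\inf_\cN\cE_N\le Q_N(\bar g+w)$. Since $J$ is continuous on $\bar g+V$,
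\begin{equation}\label{eq:limsup}
\limsup_{N\to\infty}\ \inf_\cN\cE_N\le J_* .
\end{equation}

{\bf Step 2:} Let $\psi=\psi^N$ be trained, so that $\cE_N(\psi)\le C$. Put $q_n=r_n-K\pi_n+f_n$. Then $r_n-K\psi_n+f_n=q_n+h\langle\kappa,Dr_n\rangle$, and the Cauchy--Schwarz inequality gives
\[
q_n^2\le(1+h|\kappa|^2)\big(|r_n-K\psi_n+f_n|^2+h|Dr_n|^2\big).
\]
It follows from \eqref{eq:onestep} that
\begin{gather}
\sum_nh\big(\|q_n\|_{t_n}^2+\tfrac12\|D^2\pi_n\|_{t_n}^2\big)\le(1+h|\kappa|^2)\,\cE_N(\psi),\label{eq:main}\\
\sum_nh^2\|Dr_n\|_{t_n}^2\le C,\qquad\|\psi_N-g\|_1^2\le Ch .\label{eq:side}
\end{gather}
Let $\omega_n=1+|x|+|q_n|+h|Dr_n|$, so that $\sum_nh\|\omega_n\|_{t_n}^2\le C$. We have $\psi_n=\pi_n-hr_n$. For small $h$, \ref{A2} gives $|r_n|\le C(\omega_n+|\pi_n|+|D\pi_n|)$, and hence
\[
\psi_n^2\le(1+Ch)\big(\pi_n^2+\tfrac h2|D\pi_n|^2+h\omega_n^2\big).
\]
Also $\|\pi_n\|_{t_n}^2+h\|D\pi_n\|_{t_n}^2\le\|\psi_{n+1}\|_{t_{n+1}}^2$ by \eqref{eq:fock}. Therefore
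\[
\|\psi_n\|_{t_n}^2+\tfrac h2\|D\pi_n\|_{t_n}^2\le(1+Ch)\big(\|\psi_{n+1}\|_{t_{n+1}}^2+h\|\omega_n\|_{t_n}^2\big),
\]
and the discrete Gronwall lemma gives
\begin{equation}\label{eq:apriori}
\sum_nh\big(\|D\pi_n\|_{t_n}^2+\|r_n\|_{t_n}^2\big)\le C .
\end{equation}

{\bf Step 3:} The loss does not control $D^2\psi_n$, so we smooth the network by moving it back in time. Let $j=\lceil\sqrt N\rceil$, $\delta=jh$ and $\chi=g-\psi_N$. For $j\le n<N$ and $t\in[t_n-\delta,t_{n+1}-\delta]$, define
\[
v^N(t)=P_{t_n-t}\pi_n+\varrho(t),\qquad\varrho(t)=\bar\chi(t)-(t_{n+1}-\delta-t)P_{t_n-t}r_n .
\]
On $[1-\delta,1]$ put $v^N=\bar g$. At each time $t_n-\delta$, the adjacent pieces both equal $P_\delta\psi_n+\bar\chi$. Hence $v^N-\bar g\in\cC_0$. By \eqref{eq:smooth}, \eqref{eq:side} and \eqref{eq:apriori},
\begin{equation}\label{eq:rho}
\int_0^{1-\delta}\big(\|\varrho\|_t^2+\|D\varrho\|_t^2+\|D^2\varrho\|_t^2\big)dt\le C\Big(\frac h\delta+\frac{h^2}{\delta^2}\Big)\to0 .
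\end{equation}
On the $n$-th piece we have $(\cH+K)v^N=P_{t_n-t}r_n$, and thus
\begin{align*}
\cH v^N+F[v^N]&=P_{t_n-t}q_n-K\varrho+\big(F[v^N]-P_{t_n-t}f_n\big),\\
D^2v^N&=P_{t_n-t}D^2\pi_n+D^2\varrho .
\end{align*}
We use Jensen's inequality, \ref{A2}, and the Poincar\'e inequality for $\pi_n$ and $\nabla\pi_n$ to get
\begin{align*}
\|F[v^N]-P_{t_n-t}f_n\|_t^2&\le\E\big|F[v^N](t,X_t)-f_n(X_{t_n})\big|^2\\
&\le C\delta\big(1+\|D\pi_n\|_{t_n}^2+\|D^2\pi_n\|_{t_n}^2\big)\\
&\quad+C\big(\|\varrho\|_t^2+\|D\varrho\|_t^2+h^2\|r_n\|_{t_n}^2+h^2\|Dr_n\|_{t_n}^2\big).
\end{align*}
By \eqref{eq:main}--\eqref{eq:rho}, the integral of this bound over $[0,1-\delta]$ tends to $0$. The interval $[1-\delta,1]$ contributes $o(1)$ to $J(v^N)$, because $J(\bar g)<\infty$. Since $\|P_{t_n-t}\varphi\|_t\le\|\varphi\|_{t_n}$, \eqref{eq:main} now gives
\[
J_*\le J(v^N)\le\cE_N(\psi^N)+o(1).
\]
With \eqref{eq:limsup}, this shows that $\inf_\cN\cE_N\to J_*$ and that $v^N$ is a minimizing sequence.

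Next, let $i=\min(j,N-n)$. Then $v^N(t_n)=P_{ih}\psi_{n+i}+\bar\chi(t_n)$ and $P_{ih}\psi_{n+i}-\psi_n=h\sum_{l<i}P_{lh}r_{n+l}$. So \eqref{eq:side} and \eqref{eq:apriori} imply
\begin{equation}\label{eq:close}
\max_n\|v^N-\psi^N\|_{t_n}\le C\sqrt\delta\to0 .
\end{equation}

{\bf Step 4:} By Lemma \ref{lem:stab}, $v^N-\bar g$ is bounded in $V$. We pass to a subsequence converging weakly to some $v-\bar g$. The functions $v^N$, $\nabla v^N$, $\nabla^2v^N$ and $\partial_tv^N$ are bounded in $L^2_{\rm loc}((0,1)\times\R^d)$. By Rellich's theorem and interpolation, $(v^N,\nabla v^N)\to(v,\nabla v)$ almost everywhere along a further subsequence. As $\|F[v^N]\|$ is bounded, $F[v^N]$ converges weakly to $F[v]$.

The pair $(\cH v^N+F[v^N],D^2v^N)$ therefore converges weakly to the same pair for $v$, and $J(v)=J_*$ by lower semicontinuity. The norms converge too, so the pair converges strongly. Lemma \ref{lem:stab} gives $\sup_t\|v^N-v\|_t\to0$, and \eqref{eq:close} yields the stated convergence. For $f=0$ we have $J=[\,\cdot\,]^2$, and the last assertion follows from the projection theorem.
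\end{proof}

From now on $f=0$. Then $u=\bar g$, and $v$ denotes the limit of the trained networks. It depends linearly on $g$, and $[v]^2+[v-u]^2=[u]^2$ by \eqref{eq:EL}.

\begin{theorem}[Consistency of the FBSJNN]\label{thm:affine}
For every $\lambda$, we have $v=u$ if and only if $g$ is affine.
\end{theorem}

\begin{proof}
If $g$ is affine, then $J(u)=0$. Conversely, suppose that $v=u$, and put $a_k=D^ku(0,0)$. For $\xi\in\R^d$ let
\[
\Phi(t,x)=\frac{\exp(i\xi\cdot x)}{\E\exp(i\xi\cdot X_t)},\qquad\eta=\big(i\xi,\ e\mapsto\exp(i\xi\cdot e)-1\big).
\]
Then $D\Phi=\eta\Phi$ and $\cH\Phi=-\langle\kappa,\eta\rangle\Phi$, all pairings being bilinear. For $t<1$, Lemma \ref{lem:chaos} gives the convergent power series
\begin{align*}
G_1(t)&:=\E[\Phi Ku](t,X_t)=\sum_{k\ge0}\frac{t^k}{k!}\langle a_{k+1},\kappa\otimes\eta^{\otimes k}\rangle,\\
G_2(t)&:=\E\langle D^2\Phi,D^2u\rangle(t,X_t)=\sum_{k\ge0}\frac{t^k}{k!}\langle a_{k+2},\eta^{\otimes(k+2)}\rangle .
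\end{align*}
We test \eqref{eq:EL} with $c(t)\Phi$, where $c\in C_c^\infty(0,1)$. As $\cH u=-Ku$, the result is $G_1'+\langle\kappa,\eta\rangle G_1+\frac12G_2=0$. Comparing coefficients, we find for $k\ge2$ that
\[
\langle a_k,\kappa\otimes\eta^{\otimes(k-1)}\rangle+\langle\kappa,\eta\rangle\langle a_{k-1},\kappa\otimes\eta^{\otimes(k-2)}\rangle+\tfrac12\langle a_k,\eta^{\otimes k}\rangle=0 .
\]
Replace $\xi$ by $s\xi$, divide by $s^k$ and let $s\to\infty$. Since $\eta/s\to(i\xi,0)$, we get $(\xi\cdot\nabla)^ku(0,0)=0$.

The function $u(0,\cdot)=P_1g$ is a Gaussian convolution, hence entire. So it equals an affine function $p$, and $P_1(g-p)=0$. The Fourier multiplier of $P_1$ is a Schwartz function without zeros, which forces $g=p$.
\end{proof}

We close the section by comparing this with \cite[Theorem 3.6]{YW}. Bounded jumps and a Lipschitz, non-affine $g$ satisfy the assumptions made there, so the convergence asserted there does not hold in general. In that proof, the martingale remainders of Step 3 are taken to be independent of the parameters, although they depend on the network at the next node. They produce the penalty in \eqref{eq:J}. In addition, the Taylor remainder contributes $hK\psi_n$ at each step, and the sum of these terms does not vanish with $h$. Both one-dimensional tests in \cite{YW} have the affine solution $u(t,x)=x$, for which neither effect appears.

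\section{The Jump Premium in Three Regimes}\label{sec:regimes}

In this section we compute how much of the jump premium is learned. Let $u^0(t,x)=\E g(x+W_{1-t})$. The true and the learned premium are
\[
\Pi=u(0,0)-u^0(0,0),\qquad\widehat\Pi=v(0,0)-u^0(0,0)=\lim_{N\to\infty}\psi^N(0,0)-u^0(0,0).
\]
Dynkin's formula and Lemma \ref{lem:stab} give
\begin{equation}\label{eq:dynkin}
w(t)=-\int_t^1P_{s-t}(\cH+K)w(s)\,ds,\qquad w\in V .
\end{equation}
Testing \eqref{eq:EL} with functions of $t$ alone shows that
\begin{equation}\label{eq:mean}
\E\,\cH v(t,X_t)=0\quad\text{for almost every }t .
\end{equation}
Put $\ell(w)=\int_0^1\E Kw(t,X_t)\,dt$. Applying \eqref{eq:dynkin} to $v-u$ and to $u^0-u$, we obtain
\begin{equation}\label{eq:premium}
\widehat\Pi=\Pi-\ell(v),\qquad\text{and}\qquad\Pi=\ell(u^0)\ \text{ if }g\in\cS .
\end{equation}
Thus the lost premium is the Taylor remainder of the \emph{learned} function. The penalty flattens that function, and this is why part of the premium survives.

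\subsection{Small jumps and rare jumps}
For $k\ge2$ define
\[
\alpha_k=\frac{\sqrt{(k-1)(3k-1)}-(k-1)}2,\qquad\theta_k=\frac{\alpha_k}{1+\alpha_k}.
\]
Then $\alpha_k(\alpha_k+k-1)=k(k-1)/2$. The first weights are $\theta_2=2-\sqrt3$ and $\theta_3=1/2$. Fix a measure $\lambda_1$ satisfying \ref{A1}, and put
\[
M_k=\frac1{k!}\int_E(e\cdot\nabla)^ku^0(0,0)\,\lambda_1(de).
\]

\begin{theorem}[Universal fractions]\label{thm:weak}
The following hold as $\varepsilon\to0$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\lambda$ is the image of $\lambda_1$ under $e\mapsto\varepsilon e$, then for every $g$ satisfying \ref{A3},
\[
\Pi=\varepsilon^2M_2+o(\varepsilon^2),\qquad\widehat\Pi=(2-\sqrt3)\,\varepsilon^2M_2+o(\varepsilon^2).
\]
\item If $\lambda=\varepsilon\lambda_1$ and $g$ is a polynomial, then
\[
\Pi=\varepsilon\sum_{k\ge2}M_k+o(\varepsilon),\qquad\widehat\Pi=\varepsilon\sum_{k\ge2}\theta_kM_k+o(\varepsilon).
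\]
\end{enumerate}
\end{theorem}

At times $t\ll|e|^2$, a jump $e$ is large compared with the Brownian spread, and the Hessian penalty gives no useful bound on its Taylor remainder. The next lemma deals with this initial layer. Write $m_p=\int_E|e|^p\lambda(de)$.

\begin{lemma}[Mean Taylor remainder]\label{lem:ell}
For $L\ge1$ and $w\in V$,
\[
|\ell(w)|\le C\big(m_2\exp(L)+\sqrt{m_4}/L\big)[w],
\]
where $C$ depends only on upper bounds for $|\kappa|$ and $m_2$.
\end{lemma}

\begin{proof}
We may assume $w\in\cC_0$. Put $k_e(t)=\E[D_ew-e\cdot\nabla w](t,X_t)$. Taylor's formula, the Cameron--Martin formula for $W_t$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CM}
|k_e(t)|\le\tfrac12|e|^2\exp\big(|e|^2/(2t)\big)\|\nabla^2w\|_t .
\end{equation}
With $r=(\cH+K)w$ we have $k_e'(t)=\E[D_er-e\cdot\nabla r](t,X_t)$. Moreover $t|\E Dr(t,X_t)|^2\le\|r\|_t^2$ by \eqref{eq:smooth}. So the numbers $A_e=(\int_0^1t\,k_e'(t)^2dt)^{1/2}$ satisfy
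\[
\int_EA_e^2\,\lambda(de)\le(1+m_2)\|r\|^2\le C[w]^2 .
\]
Let $s=|e|^2/L$. If $s\le1$, integration by parts gives
\[
\int_0^1k_e\,dt=2\int_{s/2}^sk_e\,dt+\int_s^1k_e\,dt-\int_0^s\min(t,s-t)\,k_e'\,dt .
\]
If $s>1$, we use $\int_0^1k_e\,dt=-\int_0^1t\,k_e'\,dt$ instead. In both cases, by \eqref{eq:CM},
\[
\Big|\int_0^1k_e\,dt\Big|\le|e|^2\exp(L)\|\nabla^2w\|+\frac{|e|^2}LA_e .
\]
Integration against $\lambda$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Let $\tau=\varepsilon^2$ in case (i) and $\tau=\varepsilon$ in case (ii). Then $|\kappa|$ is bounded, and $m_p=O(\tau)$ for $p\ge2$. We build a comparison function, show that $v$ is close to it, and evaluate the premium. In these three steps $g$ is a polynomial. A fourth step removes this restriction in case (i).

{\bf Step 1:} Write $u^0=\sum_ku_k$, where the polynomial $u_k$ solves $\cH u_k=0$ and $u_k(0,\cdot)$ is homogeneous of degree $k$. With $\alpha_0=\alpha_1=0$, put
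\[
v^0=\sum_kt^{\alpha_k}u_k,\qquad q^0=\cH v^0=\sum_{k\ge2}\alpha_kt^{\alpha_k-1}u_k .
\]
For $k\ge2$ we have $\|u_k\|_t^2\le Ct$. Replacing $t^{\alpha_k}$ by $\max(t,s)^{\alpha_k}$ and letting $s\to0$ therefore shows that $v^0\in u+V$. We claim that for $w\in\cC_0$,
\begin{equation}\label{eq:null}
\int_0^1\E\Big[q^0(t,W_t)\,(\cH+K)w(t,X_t)+\tfrac12\big\langle\nabla^2v^0(t,W_t),\nabla^2w(t,X_t)\big\rangle\Big]dt=0 .
\end{equation}
Indeed, $\nabla^ku_k$ is a constant tensor, and $u_k(t,W_t)=I_k(\nabla^ku_k)/k!$. Let $\beta_k(t)=\langle\nabla^ku_k,\E\nabla^kw(t,X_t)\rangle/k!$. By Lemma \ref{lem:chaos}, the $k$-th term of the integrand equals
\[
\alpha_kt^{\alpha_k+k-1}\beta_k'+\tfrac12k(k-1)t^{\alpha_k+k-2}\beta_k=\big(\alpha_kt^{\alpha_k+k-1}\beta_k\big)' .
\]
Since $\beta_k(1)=0$, this proves \eqref{eq:null}.

{\bf Step 2:} The cumulants of $X_t-W_t$ are $O(\tau t)$. Hence $\E|p(t,X_t)-p(t,W_t)|^2\le C\tau t$ for each fixed polynomial $p$. The components of $D^2v^0$ that involve a jump have norm $O(\sqrt\tau)$. As $t^{2\alpha_k-1}$ is integrable for $k\ge2$, \eqref{eq:null} gives
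\begin{equation}\label{eq:var}
B(v^0,w)=-\int_0^1\E\big[q^0(t,W_t)Kw(t,X_t)\big]dt+O(\sqrt\tau)[w].
\end{equation}
Note that $\E\,q^0(t,W_t)^2$ is bounded. In case (ii), $|\kappa|=O(\sqrt\varepsilon)$, so \eqref{eq:var} is $O(\sqrt\varepsilon)[w]$ by Lemma \ref{lem:stab}.

In case (i), fix $s\in(0,1)$ and split the integral in \eqref{eq:var} into three parts. The times $t<s$ contribute at most $C\sqrt s\,\|Dw\|$. For $t\ge s$, the jumps $|e|>1$ contribute at most $C(\sqrt{m_2}+m_2)\|Dw\|$. For $t\ge s$ and $|y|\le1$, the Cameron--Martin formula gives
\[
\E\big[|q^0(t,W_t)|\,|\nabla^2w(t,X_t+y)|\big]\le C_s\|\nabla^2w\|_t ,
\]
so the remaining jumps contribute at most $C_sm_2[w]$. Letting $\varepsilon\to0$ and then $s\to0$, we see that \eqref{eq:var} is $o(1)[w]$, uniformly in $w$.

These bounds extend to $w\in V$. Since $[v-v^0]^2=-B(v^0,v-v^0)$, we conclude that $[v-v^0]$ is $o(1)$ in case (i) and $O(\sqrt\varepsilon)$ in case (ii).

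{\bf Step 3:} Apply Lemma \ref{lem:ell} with $L=1$ in case (i), where $m_4=O(\varepsilon^4)$, and with $L=\frac14\log(1/\varepsilon)$ in case (ii). In both cases $\ell(v-v^0)=o(\tau)$.

The polynomial $Ku_k$ has coefficients of size $O(\tau)$ and solves $\cH Ku_k=0$. Hence, uniformly in $t$,
\[
\E Ku_k(t,X_t)=\E Ku_k(t,W_t)+o(\tau)=Ku_k(0,0)+o(\tau).
\]
The number $Ku_k(0,0)$ vanishes for $k\le1$. For $k\ge2$ it equals $\varepsilon^kM_k$ in case (i) and $\varepsilon M_k$ in case (ii). Since $\int_0^1(1-t^{\alpha_k})dt=\theta_k$, \eqref{eq:premium} gives
\begin{align*}
\Pi&=\ell(u^0)=\sum_{k\ge2}Ku_k(0,0)+o(\tau),\\
\widehat\Pi&=\ell(u^0-v^0)+o(\tau)=\sum_{k\ge2}\theta_kKu_k(0,0)+o(\tau).
\end{align*}
This proves both parts for polynomials.

{\bf Step 4:} Consider case (i) with general $g$. We have $u^0(0,\cdot)\in\cS$ and $u(0,x)=\E u^0(0,x+X_1-W_1)$. Taylor's formula shows that $\Pi$ and $\ell(u)=Ku(0,0)$ both equal $\varepsilon^2M_2+o(\varepsilon^2)$. Thus $\widehat\Pi=-\ell(v-u)+o(\varepsilon^2)$. By Lemma \ref{lem:ell}, $[v-u]\le[u]$ and \eqref{eq:ext},
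\[
\limsup_{\varepsilon\to0}\varepsilon^{-2}|\widehat\Pi|\le C\lim_{\varepsilon\to0}\|Dg\|_1=C\big(\E|\nabla g(W_1)|^2\big)^{1/2},
\]
with $C$ independent of $g$. Apply this to the difference between $g$ and its Hermite partial sum of degree $n\ge2$. The right-hand side then tends to $0$ as $n\to\infty$, and the partial sum has the same $M_2$ as $g$. Since $\widehat\Pi$ is linear in $g$, part (i) follows.
\end{proof}

\subsection{Short horizons}
We now return to the original variables of \eqref{eq:pide}, keep the jumps fixed, and shrink $T$.

\begin{theorem}[Loss of the premium]\label{thm:short}
Fix $b$, $\sigma$, $\lambda$, $x_0$ and a function $g\in\cS$ with bounded Hessian. As $T\to0$,
\[
\Pi=T\,Kg(x_0)+o(T),\qquad\widehat\Pi=O(T^{3/2}).
\]
\end{theorem}

\begin{proof}
The first statement follows from $\Pi=\int_0^T\E Ku^0(t,X_t)\,dt$. For the second, we pass to the variables \eqref{eq:scale} and put
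\[
Z_t=\mathbf 1_{\{\mu((0,t],E)=0\}}\exp\big(\lambda(E)t+m\cdot W_t-\tfrac12|m|^2t\big).
\]
Under the density $Z_t$, the variable $X_t$ has the law of $W_t$. Also $\E Z_t^2=\exp(|\kappa|^2t)$. Hence
\[
w(0,0)=-\int_0^1\E\big[Z_t\,\cH w(t,X_t)\big]dt
\]
for $w\in\cC_0$, and by continuity for $w\in V$. Take $w=v-u^0$, so that $\cH w=\cH v$. By \eqref{eq:mean} we may replace $Z_t$ by $Z_t-1$. Since $[v]\le[u^0]$,
\[
|\widehat\Pi|\le\big(\exp(|\kappa|^2)-1\big)^{1/2}[u^0]\le\big(\exp(|\kappa|^2)-1\big)^{1/2}(1+m_2)\sup|\nabla^2g| .
\]
After the rescaling, $|\kappa|^2=O(T)$, $m_2=O(1)$ and $\sup|\nabla^2g|=O(T)$.
\end{proof}

\subsection{High-dimensional equations}
We work again in the normalized variables, and let the coordinates jump independently. That is, $\lambda$ is the sum of the images of a fixed measure $\nu\ne0$ on $\R$ under $z\mapsto z\mathbf e_i$, $1\le i\le d$, where $\mathbf e_i$ are the unit vectors. We assume that $\nu$ satisfies \ref{A1} and has a density $\nu'$ with
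\begin{equation}\label{eq:tail}
\int_\R\frac{\bar\nu(y)^2}{\nu'(y)}\,dy<\infty,\qquad
\bar\nu(y)=\begin{cases}\nu((y,\infty)),&y>0,\\-\nu((-\infty,y)),&y<0.\end{cases}
\end{equation}
Gaussian and double exponential jumps of any size and intensity qualify. Put $\rho=\int z^2\nu(dz)$. We consider terminal conditions $g\in\cS$ such that, for a fixed $A$,
\begin{equation}\label{eq:g}
|\partial_ig(x)|\le\frac{A(1+|x_i|)}d,\qquad\sum_{i,j}c_{ij}^2\le\frac{A^2}d,\quad\text{where }c_{ij}=\sup|\partial_i\partial_jg| .
\end{equation}
An example is the terminal condition $g=|x|^2/d$ used in \cite{YW}, for which $\Pi=\rho$ in every dimension.

\begin{theorem}[Recovery of the premium]\label{thm:high}
For each $\gamma\in(0,\frac14)$ there is a constant $C=C(\nu,A,\gamma)$ such that
\[
|\widehat\Pi-\Pi|\le\sup_t\|v-u\|_t\le Cd^{-\gamma},\qquad\|D^2v\|\le Cd^{-1/2-\gamma}.
\]
\end{theorem}

\begin{proof}
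We first reduce the claim to an energy bound. We then prove two concentration estimates and use them to build a competitor. No constant below depends on $d$.

{\bf Step 1:} By Fubini's theorem, $K\varphi=\sum_i\int_\R D_{y\mathbf e_i}\partial_i\varphi\;\bar\nu(y)\,dy$. So \eqref{eq:tail} gives $|K\varphi|\le C\sqrt d\,|D^2\varphi|$, and by \eqref{eq:dynkin},
\[
\sup_t\|v-u\|_t\le\|(\cH+K)v\|\le C\sqrt d\,[v].
\]
Put $\delta=d^{-2\gamma}\ge d^{-1/2}$. It suffices to find $w\in\cC$ with $w(1,\cdot)=g$ and $[w]^2\le C\delta/d$.

{\bf Step 2:} Let
\[
S(t,x)=|x|^2/d-t-\rho,\qquad U=u^0-u(0,0).
\]
Then $\cH S=\cH U=0$ and $\E S(t,X_t)=-\rho(1-t)$. The function $U$ satisfies $|\partial_iU|\le2A(1+|x_i|)/d$ and $|\partial_i\partial_jU|\le c_{ij}$. Hence $|KU|\le\frac\rho2\sum_ic_{ii}\le C$. As $\E U(1,X_1)=0$, Dynkin's formula gives $|\E U(t,X_t)|\le C(1-t)$.

Reveal the independent coordinates $X_t^i$ one at a time. The resulting martingale differences of $S(t,X_t)$ and $U(t,X_t)$ are bounded by $C(1+|X_t^i|^2)/d$. Burkholder's inequality and the gradient bounds give, for all $p\ge2$ and $y\in\R^d$,
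\begin{equation}\label{eq:conc}
\begin{aligned}
\|S(t,X_t+y)+\rho(1-t)\|_{L^p(\mathbb P)}&\le C_pd^{-1/2}(1+|y|)^2,\\
\|U(t,X_t+y)\|_{L^p(\mathbb P)}&\le C(1-t)+C_pd^{-1/2}(1+|y|)^2 .
\end{aligned}
\end{equation}
Put $\Gamma=\mathbf 1_{\{|S|\le2\delta\}}(1+|U|/\delta)$. If $\rho(1-t)\le4\delta$, then $\|\Gamma(t,X_t+y)\|_{L^4(\mathbb P)}\le C(1+|y|)^2$. Otherwise, Markov's inequality gives
\[
\mathbb P\big(|S(t,X_t+y)|\le2\delta\big)\le C_p(1+|y|)^{2p}d^{-p(1/2-2\gamma)}.
\]
Taking $p$ large and using H\"older's inequality, we find an exponent $p'$ with
\begin{equation}\label{eq:Gamma}
\int_0^1\|\Gamma(t,X_t+y)\|_{L^4(\mathbb P)}^2\,dt\le C\delta(1+|y|)^{p'} .
\end{equation}

{\bf Step 3:} Let $\zeta$ be a smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define $\phi=u(0,0)+U\zeta(S/\delta)$. Since $\cH S=\cH U=0$, the chain rule gives
\begin{align*}
|\cH\phi|&=\Big|\frac{\zeta'}\delta\nabla U\cdot\nabla S+\frac{U\zeta''}{2\delta^2}|\nabla S|^2\Big|\le\frac{C\,\Gamma}{\delta d}\Big(1+\frac{|x|^2}d\Big),\\
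|\partial_i\partial_j\phi|&\le C\,\Gamma\Big(c_{ij}+\frac{\mathbf 1_{i=j}}d+\frac{(1+|x_i|)(1+|x_j|)}{\delta d^2}\Big).
\end{align*}
The entry $D_{z\mathbf e_i}\partial_j\phi(x)$ is $z$ times an average of $\partial_i\partial_j\phi(x+y)$ over shifts $|y|\le|z|$. Likewise, $D_{z\mathbf e_i}D_{z'\mathbf e_j}\phi(x)$ is $zz'$ times such an average over shifts $|y|\le|z|+|z'|$. All moments of $\nu$ are finite, so \eqref{eq:Gamma} and \eqref{eq:g} yield
\[
[\phi]^2\le C\delta\Big(\frac1d+\frac1{\delta^2d^2}\Big)\le\frac{C\delta}d .
\]
It remains to correct the terminal value. The gradient of $\chi=g-\phi(1,\cdot)$ vanishes where $|S(1,x)|\le\delta$, and it is bounded by a fixed polynomial in $d$ and $|x|$. By \eqref{eq:conc}, $\|D\chi\|_1$ decays faster than every power of $d$. So does $[\bar\chi]$, by \eqref{eq:ext} and $|\kappa|^2\le Cd$. The function $w=\phi+\bar\chi$ has the required properties.
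\end{proof}

\begin{remark}
Accurate values do not imply accurate gradients in this regime. For $g=|x|^2/d$, the true gradient $\nabla u(t,X_t)=2X_t/d$ is centered, and $\|\nabla u\|^2=2(1+\rho)/d$. By the Poincar\'e inequality, the centered part of $\nabla v(t,X_t)$ has norm at most $\|D^2v\|$. Therefore $\|\nabla v-\nabla u\|\ge(1-Cd^{-\gamma})\|\nabla u\|$.
\end{remark}

\section{Concluding remarks}

We have identified the limit of ideally trained FBSJNN networks as the solution of a variational problem whose residual contains no jump operator. Without a driver, the method is consistent only for affine data. Its two defects partly offset each other: the Taylor expansion discards a term driven by the curvature of the network, and the one-step loss penalizes that curvature. The recovered fraction of the jump premium tends to $0$, $2-\sqrt3$ or $1$, according to the regime.

Our results concern the population loss and global optimization, and the time step tends to zero before any other limit is taken. They do not cover state-dependent coefficients, degenerate diffusion, infinite activity, or drivers that depend on the non-local term. The transition from $2-\sqrt3$ to $1$, when the jumps shrink while the dimension grows, also remains open.

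\end{document}
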